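\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Lev}{\mathsf{Lev}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Non-Adaptive Locally Decodable Codes of Almost-Linear Length\\ for Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally decodable codes for insertions and deletions (Insdel LDCs) let a decoder recover one message bit from a few bits of a word that has lost synchronization. Published constructions with small locality search the received word adaptively. Blocki et al.\ (FOCS 2021) proved exponential length lower bounds for constant locality. Gupta (STOC 2024) ruled out constant locality altogether, and conjectured that a non-adaptive decoder needs $\Omega(n)$ queries for $n$-bit messages, however long the code is.

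We show that non-adaptive local decoding is possible even at almost-linear length. We construct binary codes of length $n^{1+o(1)}$ that tolerate a small absolute constant fraction of worst-case insertions and deletions, with a decoder that makes $n^{o(1)}$ queries, all chosen before it sees the received word. For each fixed $\gamma>0$, length $n^{1+\gamma}$ allows $n^{O(\log\log\log n/\log\log n)}$ queries. Our bounds concern length and locality, not running time.

The proof has two parts. The first is a high-rate code for Hamming errors that can be locally decoded although the decoder does not control the offset of its queries at any scale. The second is a compiler that runs such a decoder non-adaptively on a word corrupted by insertions and deletions.
\end{abstract}

\section{Introduction}

A locally decodable code (LDC) stores a message so that any one of its bits can be recovered from a small part of a corrupted codeword \cite{KT}. For Hamming errors the standard decoders are \emph{non-adaptive}: they choose all their queries in advance. This is compatible with constant rate and $n^{o(1)}$ queries \cite{KMRS}.

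Insertions and deletions, or \emph{insdels}, create a new difficulty. A symbol of an $m$-bit codeword can drift by $\Omega(m)$ positions, so the decoder does not know which symbol a query will return. Ostrovsky and Paskin-Cherniavsky \cite{OPC} and Block et al.\ \cite{BBGKZ} label blocks with their addresses and find each block by a noisy binary search. This converts Hamming LDCs into Insdel LDCs with a polylogarithmic loss in locality, but it makes the decoder adaptive.

We use the following definition. Here $\ED$ is the number of insertions and deletions needed to turn one string into another.

\begin{definition}
A map $C\colon\{0,1\}^n\to\{0,1\}^m$ is a \emph{$(q,\delta,\varepsilon)$-insdel LDC} if some randomized algorithm $\Dec$, reading at most $q$ bits of $y$, satisfies
\[
\Pr[\Dec(y,i)=x_i]\ge \tfrac12+\varepsilon
\]
for all $x$, all $i\in[n]$, and all $y$ with $\ED(C(x),y)\le 2\delta m$. Queries past the end of $y$ return $0$. The decoder is \emph{non-adaptive} if the distribution of its query set does not depend on $y$.
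\end{definition}

This is the definition of \cite{BCGLZZ}, except that we do not give the decoder the length of $y$.

Blocki, Cheng, Grigorescu, Li, Zheng and Zhu \cite{BCGLZZ} proved that $m\ge\exp(n^{\Omega(1/q)})$ for constant $q$, and that polynomial length forces $q=\Omega(\log n/\log\log n)$. Their arguments concern non-adaptive decoders, and reach adaptive ones through a reduction. They use random deletions at every scale, which make the distances between the symbols that a decoder actually reads unpredictable. Gupta \cite{Gupta} then showed that constant locality is impossible at every length. She conjectured that non-adaptive decoders need $q=\Omega(n)$ at every length, even against deletions alone \cite[Conjecture 1.2]{Gupta}. This would mean that one cannot asymptotically improve on reading all of a good insdel code. We know of no published non-adaptive Insdel LDC with $o(n)$ queries.

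\subsection{Our results}

We show that subpolynomial locality needs neither adaptivity nor a long code.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ with the following property. For all sufficiently large $n$ and every integer $1\le w\le(\log\log n)^{1/3}$, there is a non-adaptive $(q,\delta,1/3)$-insdel LDC $C\colon\{0,1\}^n\to\{0,1\}^m$ with
\[
m\le n^{1+O(1/w)}\qquad\text{and}\qquad q\le n^{O(w^2\log\log\log n/\log\log n)}.
\]
The implied constants are absolute.
\end{theorem}

The errors are adversarial and the encoder is deterministic. There is no secret key and no computational assumption. The constant $\delta$ is very small, and we have not tried to optimize it. One component of the code is obtained by the probabilistic method, and we make no claim about running time.

Taking $w$ constant, or $w=\lfloor(\log\log n/\log\log\log n)^{1/3}\rfloor$, gives the following.

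\begin{corollary}
For the same $\delta$ and all large $n$, non-adaptive binary $(q,\delta,1/3)$-insdel LDCs exist with either of the following parameters.
\begin{itemize}
\item $m\le n^{1+\gamma}$ and $q\le n^{O_\gamma(\log\log\log n/\log\log n)}$, for any fixed $\gamma>0$.
\item $m\le n^{1+\gamma}$ and $q\le n^{\gamma}$, where $\gamma=O\big((\log\log\log n/\log\log n)^{1/3}\big)=o(1)$.
\end{itemize}
In particular, Gupta's conjecture is false, even for codes of length $n^{1+o(1)}$.
\end{corollary}

\subsection{Overview of techniques}

\paragraph{What a non-adaptive decoder controls.}
Split the codeword recursively into $P$ parts, with $P\le(\log n)^{1/10}$. This gives a tree of height $h=\Theta(\log n/\log\log n)$. Along a random path down the tree, the factor by which the channel stretches the current block is a martingale. After a suitable stopping it is bounded, so it can move by $1/P$ only $\mathrm{poly}(P)\ll h$ times on average.

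At most nodes, the $P$ children therefore lie in the received word in an approximate arithmetic progression, with a spacing that rarely changes. The decoder can afford to try all possibilities for the changes. It then controls the \emph{differences} between the children it visits. It does not control their common \emph{shift}, and it faces a new shift at every node. We call a decoder that copes with this \emph{shift-oblivious}.

\paragraph{Decoding without knowing the shift.}
Let $f$ be a homogeneous polynomial of degree $D$. The leading coefficient of $j\mapsto f(t+je)$ is $f(e)$, whatever $t$ is. So we store message symbols as values $f(e)$, and let child $t$ hold $f$ evaluated at the digits of $t$. The digits need room to avoid carries, and with lines this room would square the length. We instead use $w$-dimensional grids spanned by short vectors, which cost only $O(1/w)$ in the exponent. A tensor power of this code is decodable under independent shifts at all nodes.

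\paragraph{Tolerating a constant fraction of errors.}
This is the main obstacle. The tensor power has relative distance at most $(1-1/P)^h$, which tends to zero because $P\ll h$. We cannot raise $P$ above $h$, since the argument for stable spacing would then fail.

We attach a Reed--Solomon encoding to each group of levels. It has distance very close to $1$, but using it means visiting all children, which we can afford only rarely along a path. We use it in two ways. First, it decodes nodes whose surviving information is concentrated in a few children. An entropy argument shows that a typical path meets few such nodes. Second, it tests random paths for consistency, and the decoder erases its answer with a probability set by the test. The quantity $\Pr[\text{right}]-201\Pr[\text{wrong}]$ then survives a whole stage of the recursion with a loss of only $O(1/\log n)$.

\subsection{Open questions}

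Our rate is $n^{-o(1)}$. Can a non-adaptive Insdel LDC have constant rate and $n^{o(1)}$ queries? Can it have polylogarithmic locality at any length? Our codes recover message bits only, and we do not know an analogue of Theorem~\ref{thm:main} for locally correctable codes.

\subsection{Further discussion about related work}

Insdel LDCs have also been studied with randomized encoding \cite{CLZ}, secret keys \cite{BB}, relaxed decoding \cite{BBC} and amortized locality \cite{BZ}. We work in the standard model throughout.

Several of our ingredients have precedents. Decoding by restricting a polynomial to a subspace is classical; see \cite{BFLS}. An appendix of \cite{BCGLZZ} pads the digits of a Hadamard code against carries, so that it survives a single global shift. Address labels inside an inner insdel code go back to \cite{SZ}, and our sound nodes resemble the locally good blocks of \cite{OPC,BBGKZ}. Random shifts at all levels of a tree appear in the edit distance lower bound of \cite{AKO}.

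Approximate linearity at most scales is the theme of quantitative differentiation \cite{Dor}, and an energy argument over scales is central to \cite{Gupta}. Our enumeration of spacing changes is in the spirit of universal trees \cite{CDF}. Lemma~\ref{lem:soft} is a weighted Johnson-type bound. Erasing according to confidence follows Forney \cite{For}, and our path test resembles the relaxed corrector for tensor codes in \cite{GRR}.

\subsection{Organization}

Section~\ref{sec:prelim} defines shift-oblivious decoders. Section~\ref{sec:hamming} constructs the code for Hamming errors. Section~\ref{sec:compiler} gives the compiler, and Section~\ref{sec:final} combines the two.

\section{Notation and Preliminary Lemmas}\label{sec:prelim}

Logarithms are in base $2$, and $\dist$ denotes relative Hamming distance. For a function $\omega$ on a finite set, $\bar\omega$ is its average. We identify $\{0,\dots,P^h-1\}$, in order, with the leaves of the complete $P$-ary tree of height $h$. The children of a node are numbered from left to right by $\Z_P=\{0,\dots,P-1\}$.

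\begin{definition}
A \emph{plan} of height $0$ is the instruction to read the current leaf. A plan of height $j\ge1$ is a nonempty list of \emph{bundles}. A bundle is a nonempty list of pairs $(o,\Pi')$, where $o\in\Z_P$ is an \emph{offset} and $\Pi'$ is a plan of height $j-1$.

To run a plan at a node, draw a fresh uniform \emph{shift} $t\in\Z_P$ for each bundle. Then, for each pair $(o,\Pi')$ in the bundle, run $\Pi'$ at child $t+o\bmod P$. The \emph{size} of a plan is the number of reads it makes.

A \emph{shift-oblivious decoder} of size $Q$ has, for each index $i$, a fixed plan of size at most $Q$. It runs this plan at the root. It then computes its output from the shifts, the symbols read, and its own coins.
\end{definition}

A bundle with one offset visits a uniformly random child. A bundle with all $P$ offsets visits every child. We describe decoders as recursive procedures, with two conventions.
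\begin{itemize}
\item If a procedure chooses among several subroutines, its plan contains all of them, and unused results are ignored.
\item Sometimes we want a single outcome of a subroutine per node, although the plan may reach a node several times. We then use the first outcome, in a fixed ordering of the plan. This has the same distribution as running the subroutine in advance, independently, once at every node.
\end{itemize}

\begin{lemma}[Soft decoding]\label{lem:soft}
Let $\mathcal C$ be a finite nonempty set of functions on a finite set $T$, any two of which agree on at most a $\tau$ fraction of $T$. Let $\omega\colon T\to[0,\Omega]$ have $\bar\omega\le8$. Suppose that $0<\beta\le1$ and $\Omega\tau\le\beta^2/20$. Given $\omega$ and any word $y$ on $T$, one can sample an element of $\mathcal C$ so that every $c\in\mathcal C$ satisfies
\[
\bar\omega\cdot\Pr[\text{output }c]\ \ge\ \E_{u\in T}\big[\omega_u\one\{y_u=c_u\}\big]-\beta.
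\]
\end{lemma}

\begin{proof}
Write $a(c)$ for the expectation above. By inclusion--exclusion, any $j$ distinct functions satisfy
\[
\sum a(c)\le\bar\omega+\binom j2\frac{\beta^2}{20}.
\]
If $j=\lceil16/\beta\rceil$ functions had $a(c)\ge\beta$, we would get $16\le8+17\cdot16/40$, which is false. So the number $j$ of such functions is at most $16/\beta$, and $\binom j2\beta^2/20\le j\beta$. Hence $\sum_c(a(c)-\beta)_+\le\bar\omega$. Give each $c$ probability at least $(a(c)-\beta)_+/\bar\omega$. If $\bar\omega=0$, any output will do.
\end{proof}

\section{A Shift-Oblivious Code for Hamming Errors}\label{sec:hamming}

\begin{theorem}\label{thm:hamming}
For all sufficiently large $n$ and every integer $1\le w\le(\log\log n)^{1/3}$, there is a code $C_0\colon\{0,1\}^n\to\Gamma^{P^h}$ with
\[
10\le P\le(\log n)^{1/10},\quad h=\Theta\Big(\frac{\log n}{\log\log n}\Big),\quad P^h\le n^{1+O(1/w)},\quad\log|\Gamma|\le2^{O(h)}.
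\]
It has a shift-oblivious decoder of size $(\log\log n)^{O(w^2h)}$. For all $x,i$ and every word $z$, this decoder fails to output $x_i$ with probability at most $202\,\dist(z,C_0(x))+1/100$.
\end{theorem}

Throughout this section $n$ is sufficiently large. Put $\lambda=\lceil\log\log n\rceil$ and
\[
\beta=\lambda^{-4},\quad\eta=2^{-\lambda},\quad g=\lambda^2,\quad H=\lambda^w,\quad r=\lambda^{w+10},\quad B=\lambda^{w+18},\quad G=5(w+18).
\]
Let $k$ be the largest integer for which $P=B^{k+1}$ is at most $(\log n)^{1/10}$. Set
\[
K=H^k,\qquad D=kH,\qquad N=P^G,\qquad\tau=K^G/N.
\]
Since $w\le\lambda^{1/3}$, we have $w\le k<\lambda$ and $P\ge(\log n)^{1/20}$. It follows that $P=K^{1+O(1/w)}$ and $\log K=\Theta(\lambda)$. Also $K/P\le P^{-18/(w+18)}$, so
\begin{equation}\label{eq:tau}
\tau\le P^{-90}\le\eta^4.
\end{equation}
Let $d$ be the least multiple of $g$ with $K^{Gd}\ge n$, and put $h=Gd$. Then $n\le K^h\le n2^{O(\lambda^4)}$, which gives the stated bounds on $h$ and $P^h$. Fix a prime field $\F$ with $N\le|\F|\le2N$.

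\subsection{The code}

\paragraph{The base code.}
Let $V$ be a finite-dimensional vector space over $\F$. Index a message $a\in V^K$ by the \emph{directions} $e\in\{1\}\times\{0,\dots,H-1\}^k$. Interpolate $a$ on this grid by a $k$-variate polynomial with individual degrees below $H$, and homogenize it to degree $D$. This gives a homogeneous polynomial $f_a$ in $k+1$ variables, with coefficients in $V$, such that $f_a(e)=a_e$. It depends linearly on $a$. For $t\in\Z_P$ with base-$B$ digit vector $\vec t$, define
\[
\Base(a)_t=f_a(\vec t\,).
\]

\begin{lemma}\label{lem:base}
For each direction $e$ there are offsets $o_j\in\Z_P$, indexed by $j\in\{0,\dots,r-1\}^w$, with the following property. For all but a $\beta/8$ fraction of shifts $t$, called \emph{safe}, and for every $a$, the function $j\mapsto\Base(a)_{t+o_j}$ is a polynomial of degree at most $D$. The degree-$D$ homogeneous part of this polynomial has value $a_e$ at $(1,\lambda,\dots,\lambda^{w-1})$.
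\end{lemma}

\begin{proof}
Write $e=\sum_{s=0}^{w-1}\lambda^se^{(s)}$ with $e^{(s)}\in\{0,\dots,\lambda-1\}^{k+1}$. Let $o_j$ have digit vector $\sum_sj_se^{(s)}$. These digits are less than $wr\lambda\le\lambda^{w+12}$. Call $t$ safe if all its digits are less than $B-\lambda^{w+12}$. The unsafe fraction is at most $(k+1)\lambda^{-6}\le\beta/8$.

For safe $t$, adding $o_j$ causes no carries. So the function is $f_a(\vec t+\sum_sj_se^{(s)})$, whose degree-$D$ part is $f_a(\sum_sj_se^{(s)})$. Substituting $j_s=\lambda^s$ gives $f_a(e)$.
\end{proof}

By the Schwartz--Zippel lemma, distinct polynomials of degree at most $D$ agree on at most a $D/r\le\lambda^{-9}$ fraction of this grid. Thus Lemma~\ref{lem:soft} applies to them with $\Omega=8$.

\paragraph{The level code.}
Define $\Lev\colon V^{K^G}\to(V^2)^N$ by
\[
\Lev(a)_u=\Big(\Base^{\otimes G}(a)_u,\ \sum_{s=0}^{K^G-1}a_su^s\Big),\qquad u\in\{0,\dots,N-1\}.
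\]
In the first component, $u$ is read as an element of $\Z_P^G$, and message coordinates are read as $G$-tuples of directions. The second component is a Reed--Solomon encoding. Hence distinct codewords agree on at most a $\tau$ fraction of positions. By \eqref{eq:tau}, Lemma~\ref{lem:soft} applies to $\Lev$ with $\Omega=\eta^{-2}$.

\paragraph{The full code.}
Group the levels of the $P$-ary tree into blocks of $G$, obtaining an $N$-ary tree of height $d$. In the rest of this section, \emph{node} and \emph{child} refer to this $N$-ary tree.

A node at depth $l$ holds an array with $d-l$ indices, each ranging over $K^G$ values, and with entries in $\F^{2^l}$. The root holds $x$, padded with zeros. To obtain the arrays of a node's children, apply $\Lev$ along the first index, separately for each setting of the other indices. Each leaf holds one symbol of $\Gamma=\F^{2^d}$, and these symbols form $C_0(x)$. Note that $\log|\Gamma|\le2^{O(h)}$.

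Fix a target index $i=(i_1,\dots,i_d)$. For a node $v$ at depth $l$, let $\val(v)$ be the entry of its array at $(i_{l+1},\dots,i_d)$. The root has value $x_i$, and the value of a leaf is its codeword symbol. The values of the children of $v$ form a codeword of $\Lev$, the \emph{true codeword} at $v$. For any $\Lev$-codeword at $v$, call coordinate $i_{l+1}$ of its message its \emph{target}. The target of the true codeword is $\val(v)$.

\subsection{Decoding one level with bounded weights}

\begin{lemma}\label{lem:light}
Let $v$ be an internal node whose children have known weights $\omega_u\in[0,8]$. Suppose that a procedure $\Pi$, run at child $u$, returns $\val(u)$ with probability $p_u$. There is a procedure with
\[
\bar\omega\cdot\Pr[\text{it returns }\val(v)]\ge\E_u[\omega_up_u]-(2G+1)\beta.
\]
Its plan does not depend on $\omega$, and consists of $Q_0=64\beta^{-2}r^{wG}$ calls to $\Pi$.
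\end{lemma}

\begin{proof}
Consider the $G$ levels of the $P$-ary tree between $v$ and its children. We refer to their vertices as \emph{points}. Let $a$ be the message of the true codeword at $v$, and let the target coordinate be $(e_1,\dots,e_G)$. Give the point $(t_1,\dots,t_s)$ the value
\[
(\Base^{\otimes s}\otimes\mathrm{Id})(a)_{t_1,\dots,t_s,e_{s+1},\dots,e_G}.
\]
At the top this is $\val(v)$. At a child $u$ it is the first component of $\val(u)$. The $P$ points directly below a point of depth $s$ form a $\Base$ codeword, and its message coordinate $e_{s+1}$ is the value of that point.

A \emph{trial} returns a mass in $[0,8]$ and a guess. At a child $u$, it returns $\omega_u$ and the first component of the output of $\Pi$. At a point of depth $s<G$, it recurses on one bundle, using the offsets of Lemma~\ref{lem:base} for $e_{s+1}$. Its mass is the average of the returned masses. It applies Lemma~\ref{lem:soft} to the returned guesses, with their masses as weights, to obtain a polynomial. It extracts its guess from this polynomial as in Lemma~\ref{lem:base}.

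For a point $p$, let $F(p)=\E[\text{mass}\cdot\one\{\text{guess is right}\}]$. Each offset leads to a uniformly random point $p'$ directly below $p$. Unsafe shifts lose at most $8\cdot\beta/8$, and soft decoding loses at most $\beta$. Thus $F(p)\ge\E_{p'}F(p')-2\beta$. Consequently
\[
F(v)\ge\E_u[\omega_up_u]-2G\beta,
\]
and the expected mass of a trial at $v$ is $\bar\omega$.

Run $64\beta^{-2}$ independent trials at $v$, and return the guess of one of them, chosen with probability proportional to its mass. If $\widehat M$ is their average mass, then $\E[\widehat M\one\{\text{output is right}\}]=F(v)$. Moreover, $\E|\widehat M-\bar\omega|\le\beta$. The lemma follows.
\end{proof}

\subsection{Decoding a stage with many erasures}

A \emph{stage} consists of a node and the $g$ levels below it. Its bottom nodes are called \emph{terminals}. In this subsection and the next, each terminal holds a fixed guess for its value, or the erasure symbol $\bot$. Plan sizes count reads of terminals.

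For a node $v$ in the stage, let $\rho_v$ and $\psi_v$ be the fractions of terminals below $v$ whose guesses are right and wrong. An erasure counts as neither. A terminal that is not erased is \emph{live}, and we write $\nu_v=\rho_v+\psi_v$. Call $v$ \emph{healthy} if $\nu_v\ge\eta$ and $\psi_v\le\nu_v/100$.

\begin{lemma}\label{lem:find}
There is a procedure $\Find$ of size $\lambda^{O(w^2Gg)}$ that, at any healthy non-terminal node, returns the true codeword with probability at least $0.9$.
\end{lemma}

\begin{proof}
We first define $\Guess(v,b)$, where the integer $b$ is a budget. It returns $\bot$ if $b<0$. Otherwise, at a terminal, it returns the guess held there. At any other node it proceeds as follows.
\begin{enumerate}
\item For each child $u$, compute an estimate $\hat\nu_u$ of $\nu_u$ from $\eta^{-5}$ random terminals below $u$. Let $\hat\nu=\E_u\hat\nu_u$. If $\hat\nu<\eta^2$, return $\bot$.
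\item Put $\omega_u=\hat\nu_u/\hat\nu\le\eta^{-2}$. Call $u$ \emph{light} if $\omega_u\le8$, and \emph{heavy} otherwise. Write $\omega=\omega^L+\omega^H$ accordingly, so that $\bar\omega^L+\bar\omega^H=1$.
\item With probability $\bar\omega^L$, apply Lemma~\ref{lem:light} with weights $\omega^L$ and subroutine $\Guess(\cdot,b)$.
\item Otherwise, run $\Guess(u,b-1)$ at every child. Apply Lemma~\ref{lem:soft} to $\Lev$ with weights $\omega^H$, and return the target of the resulting codeword.
\end{enumerate}

For the analysis, consider the walk that moves from $v$ to child $u$ with probability $\nu_u/(N\nu_v)$. It ends at a uniformly random live terminal below its starting point. Call a step \emph{steep} if $\nu_u>4\nu_v$. Let $\Phi(v,b)$ be the probability that the walk from $v$ ends at a right terminal, takes at most $b$ steep steps, and visits only nodes with $\nu\ge2\eta^2$. We set $\Phi(v,b)=0$ when $\nu_v=0$.

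\begin{claim}
If $v$ is $j$ levels above the terminals, then
\[
\Pr[\Guess(v,b)=\val(v)]\ge\Phi(v,b)-j(2G+4)\beta.
\]
\end{claim}

\begin{proof}[Proof of the claim]
We use induction on $j$; the case $j=0$ is immediate. We may assume $b\ge0$ and $\nu_v\ge2\eta^2$. By Hoeffding's inequality, all $N$ estimates are accurate to within $\beta\eta^2$, except with probability $2Ne^{-2\beta^2/\eta}\le\beta$. Fix such estimates. Then $\hat\nu\ge\eta^2$, and
\[
\E_u\Big|\omega_u-\frac{\nu_u}{\nu_v}\Big|\le\frac{\E_u|\hat\nu_u-\nu_u|+|\hat\nu-\nu_v|}{\nu_v}\le\beta.
\]
If the step to $u$ is not steep, then $\omega_u\le(4\nu_v+\beta\eta^2)/(\nu_v-\beta\eta^2)\le8$. So every step to a heavy child is steep.

Let $b_u=b-1$ for steep steps, and $b_u=b$ otherwise. Since $\Phi$ is nondecreasing in the budget, Lemmas~\ref{lem:soft} and~\ref{lem:light} and the induction hypothesis give success probability at least
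\[
\E_u[\omega_u\Phi(u,b_u)]-(j-1)(2G+4)\beta-(2G+2)\beta.
\]
Finally, $\Phi(v,b)=\E_u[(\nu_u/\nu_v)\Phi(u,b_u)]$. Replacing the weights costs $\beta$, and inaccurate estimates cost another $\beta$.
\end{proof}

Let $b_1=\lceil200\ln(1/\eta)\rceil$. The procedure $\Find(v)$ computes $\omega$ as above and runs $\Guess(u,b_1)$ at every child. It then applies Lemma~\ref{lem:soft} to $\Lev$ with the full weights $\omega$, and returns the codeword. If $\hat\nu<\eta^2$, it returns the zero codeword. The calculation in the claim shows that it succeeds with probability at least
\[
\Phi(v,b_1)-g(2G+4)\beta\ge\Phi(v,b_1)-1/100.
\]

Now let $v$ be healthy. The walk ends at a wrong terminal with probability at most $1/100$. It visits a node with $\nu<2\eta^2$ with probability at most $2\eta^2/\nu_v\le2\eta$, as one sees by summing over the maximal such nodes.

To count steep steps, let $X$ be the factor by which a step multiplies $\nu$. Conditioned on the past, $\E[1/X]\le1$. The sum of $\ln X$ over the walk is $\ln(1/\nu_v)\le\ln(1/\eta)$. The function $\ln X+1/X-1$ is nonnegative, and exceeds $1/2$ when $X>4$. Thus the expected number of steep steps is at most $2\ln(1/\eta)$. It exceeds $b_1$ with probability at most $1/100$. Altogether, $\Find$ succeeds with probability at least $0.9$.

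The size $T(j,b)$ of $\Guess$ satisfies $T(0,b)\le1$, $T(j,-1)=0$, and
\[
T(j,b)\le N\eta^{-5}+Q_0T(j-1,b)+NT(j-1,b-1).
\]
By induction, $T(j,b)\le\eta^{-5}N^{b+1}(Q_0+2)^j$. We have $Q_0=\lambda^{O(w^2G)}$ and $\eta^{-5}N^{b_1+2}=2^{O(G\lambda^2)}=2^{O(Gg)}$. This gives the size bound.
\end{proof}

\subsection{Preventing losses from accumulating}

Lemma~\ref{lem:find} tolerates only a small proportion of wrong guesses. Iterating it directly would lose a constant factor in every stage. The next lemma avoids this. Let $A=201$, and give a guess \emph{score} $1$ if it is right, $0$ if it is $\bot$, and $-A$ if it is wrong.

\begin{lemma}\label{lem:stage}
There is a procedure of size $\lambda^{O(w^2Gg)}$ that guesses the value of the root of a stage. For every assignment of guesses to the terminals, its expected score is at least their average score minus $5A\eta$.
\end{lemma}

\begin{proof}
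Write $\rho,\psi,\nu$ for the fractions at the root. The average terminal score is $\rho-A\psi$.

For each non-terminal node $v$, let $c_v$ be the most frequent output in $1/\eta$ runs of $\Find(v)$, and let $a_v$ be its target. For a terminal, let $a_v$ be its guess. A terminal \emph{passes} if it is live and $c_v(u)=a_u$ for every edge from $v$ to $u$ on its path from the root. Let $\mu$ be the fraction of terminals that pass, and put $\theta=2\mu-\nu$.

The procedure samples $\eta^{-2}$ random terminals and computes $c_v$ only along their paths. It averages $2\cdot\one\{\text{passes}\}-\one\{\text{live}\}$ over the sample to obtain $\hat\theta\in[-1,1]$. It outputs $a_{\mathrm{root}}$ with probability $\max(\hat\theta,0)$, and $\bot$ otherwise. Its size is $O(g\eta^{-3})$ times that of $\Find$.

By our convention on repeated visits, we may regard all the $c_v$ as drawn in advance. Conditioned on them, $\E\hat\theta=\theta$ and $\E|\hat\theta-\theta|\le\eta$. The stage has $2^{O(\lambda^4)}$ nodes. So, except with probability $2^{O(\lambda^4)}e^{-\Omega(1/\eta)}\le\eta$, every healthy non-terminal node gets its true codeword. Fix such an outcome.

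A right terminal passes if all its proper ancestors in the stage are healthy. Every unhealthy node satisfies $\rho_v\le\eta+100\psi_v$. Summing over the maximal unhealthy nodes gives $\mu\ge\rho-\eta-100\psi$. Therefore
\begin{equation}\label{eq:theta}
\theta\ge\rho-A\psi-2\eta.
\end{equation}
If $a_{\mathrm{root}}$ is right, the expected score is at least $\theta$, and \eqref{eq:theta} applies.

Suppose that $a_{\mathrm{root}}$ is wrong, and consider a right terminal that passes. Let $v$ be the lowest node on its path with $a_v\ne\val(v)$, and let $u$ be the next node on the path. Then $c_v$ is not the true codeword, although $c_v(u)=a_u=\val(u)$. At any given $v$, this can hold for at most a $\tau$ fraction of the children. Hence the right terminals that pass form at most a $g\tau\le\eta$ fraction of all terminals. It follows that
\[
\mu\le\psi+\eta\qquad\text{and}\qquad\theta\le\psi-\rho+2\eta.
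\]
The expected score is at least $-A(\max(\theta,0)+\eta)$. If $\theta\le0$, this is at least $\rho-A\psi-(A+2)\eta$, by \eqref{eq:theta}. If $\theta>0$, it is at least $A\rho-A\psi-3A\eta$.

In every case the expected score is at least $\rho-A\psi-3A\eta$. The exceptional outcomes of the $c_v$ cost at most a further $(A+1)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
Cut the tree into $d/g$ layers of stages. Each leaf guesses its received symbol, so the average leaf score is $1-202\,\dist(z,C_0(x))$.

Apply Lemma~\ref{lem:stage} layer by layer. In the plan of a stage, replace each read of a terminal by the plan for the stage below it, and use one outcome per terminal. The guesses at the terminals are then distributed as if drawn in advance, so the lemma applies conditionally on them. Each layer lowers the expected average score by at most $5A\eta$. The total loss is $5A\eta d/g\le1/100$, since $d\le\log n\le1/\eta$.

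The probability that the root's guess is right is at least its expected score. The size is $\lambda^{O(w^2Gg)\cdot d/g}=\lambda^{O(w^2h)}$.
\end{proof}

\section{From Shift-Oblivious Decoders to Non-Adaptive Insdel LDCs}\label{sec:compiler}

In this section all nodes belong to the $P$-ary tree. Put $\kappa=10^{-6}$ and $\delta=\kappa^2/500$.

\begin{theorem}\label{thm:compiler}
Let $P\ge10$ and $h\ge1$. Suppose that $C_0\colon\{0,1\}^n\to\Gamma^{P^h}$ has a shift-oblivious decoder of size $Q$ whose error probability is at most $202\,\dist(z,C_0(x))+1/100$ for all $x,i,z$. Then there is a non-adaptive binary $(q,\delta,1/3)$-insdel LDC for $n$-bit messages with
\[
m=\ell P^h,\qquad q\le Q\cdot2^{O(h)}\cdot P^{O(P^4)}\cdot\ell^2,\qquad\text{where }\ell=\Theta(h\log P+\log|\Gamma|).
\]
\end{theorem}

We first define, from the received word $y$, a \emph{virtual word} that is close to $C_0(x)$ in Hamming distance. We then show that one non-adaptive set of queries suffices to run the decoder on it.

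\subsection{The encoding}

Let $\Sigma=\{0,\dots,P^h-1\}\times\Gamma$. The first part of a symbol is its \emph{address}.

\begin{lemma}
There are $\ell=\Theta(\log|\Sigma|)$, with $s=\kappa\ell$ a multiple of $200$, and a map $E\colon\Sigma\to\{0,1\}^\ell$ with the following property. Any two length-$s$ substrings of the encodings of distinct symbols have edit distance greater than $s/50$. The same holds between any such substring and $0^s$.
\end{lemma}

\begin{proof}
Choose the encodings independently and uniformly. Two strings of length $s$ at distance at most $s/50$ share a subsequence of length $0.99s$. If one is fixed and the other uniform, this has probability at most $\binom{s}{s/100}^22^{-0.99s}\le2^{-0.8s}$. Take a union bound over at most $(|\Sigma|+1)^2\ell^2$ pairs.
\end{proof}

Let $Z_u=(u,C_0(x)_u)$. The codeword is the concatenation
\[
C(x)=E(Z_0)E(Z_1)\cdots E(Z_{P^h-1}).
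\]
We number bit positions from $0$. A \emph{probe} at position $t\ge0$ reads the $s$ bits starting there. It returns the symbol whose encoding has a length-$s$ substring within edit distance $s/100$ of these bits. There is at most one such symbol, and the probe returns $\bot$ if there is none. Probes past the end of $y$ return $\bot$, and by convention so do probes at negative positions.

Fix $y$ with $\ED(C(x),y)\le2\delta m$. An optimal alignment splits $y$ into consecutive pieces $y_u$ such that the distances $e_u=\ED(E(Z_u),y_u)$ sum to at most $2\delta m$. Let $I_u$ be the interval occupied by $y_u$. A position in $I_u$ is \emph{faithful} if its probe returns $Z_u$, and \emph{stray} otherwise.

Suppose $e_u\le s/200$. Every length-$s$ substring of $y_u$ is within distance $2e_u$ of a length-$s$ substring of $E(Z_u)$. So $I_u$ contains at most $s$ stray positions. If instead $e_u>s/200$, then $|I_u|\le\ell+e_u\le201e_u/\kappa$. The total number of stray positions is therefore at most $\kappa m+402\delta m/\kappa\le2\kappa m$.

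Define
\[
\Delta_u=e_u+\#\{\text{stray positions in }I_u\}+\#\{\text{stray positions that return address }u\}.
\]
Then $\sum_u\Delta_u\le5\kappa m$. For a node $v$ of height $j$, let $\ell_j=\ell P^j$, and let $I_v$ be the union of the intervals of its leaves. Call $v$ \emph{damaged} if the sum of $\Delta_u$ over its leaves exceeds $\ell_j/100$. Call it \emph{sound} if neither it nor any ancestor is damaged.

The root is sound. Summing over the maximal damaged nodes shows that at most a $500\kappa$ fraction of leaves are unsound. An undamaged node $v$ of height $j$ has three properties:
\begin{itemize}
\item $0.99\ell_j\le|I_v|\le1.01\ell_j$;
\item $I_v$ contains at least $0.99\ell_j$ faithful positions;
\item at most $0.01\ell_j$ stray positions return an address below $v$.
\end{itemize}

\subsection{The virtual word}

\paragraph{Locating nodes.}
For $c\in\Z$, \emph{cell} $c$ of height $j$ is the interval $[c\ell_j,(c+1)\ell_j)$. Choose $S=O(h\log P)$ independent uniform \emph{samples} in each cell. Let $\mathcal A$ be the following event. For every node $v$ and every cell of the same height, the samples estimate, to within $0.05$, both of these quantities:
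\begin{itemize}
\item the fraction of the cell that is faithful and returns an address below $v$;
\item the fraction of the cell that is stray and returns an address below $v$.
\end{itemize}
Only the cells that meet $y$ matter, giving $O(P^{2h})$ pairs. Hoeffding's inequality lets us choose $S$ so that $\Pr[\mathcal A]\ge0.99$.

Assign a cell $\pi(v)$ to each node, starting from $\pi(\mathrm{root})=0$. The \emph{candidates} at a node $v$ of height $j$ are the $5P$ cells of height $j-1$ inside cells $\pi(v)-2,\dots,\pi(v)+2$. For a child $u$, let $\pi(u)$ be the candidate with the most samples that return an address below $u$. For a leaf $u$, let $z'_u$ be the most frequent $\Gamma$-part among the samples of $\pi(u)$ that return address $u$. Ties and empty cases are settled by a fixed rule.

\begin{lemma}\label{lem:locate}
Under $\mathcal A$, cell $\pi(v)$ meets $I_v$ for every sound node $v$, and $z'_u=C_0(x)_u$ for every sound leaf $u$.
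\end{lemma}

\begin{proof}
The first statement holds at the root. Suppose it holds at $v$, and let $u$ be a sound child. The candidates cover $I_v$, and $I_u$ meets at most three of them. In one of these, faithful positions of $I_u$ make up at least $0.33$ of the cell, and hence at least $0.28$ of its samples.

In every cell, at most $0.06$ of the samples are stray and return an address below $u$. So in the winning cell at least $0.22$ of the samples are faithful positions of $I_u$. This proves both statements.
\end{proof}

\paragraph{Tracking the spacing.}
Let $\mathcal S$ be the set of multiples of $1/(P-1)$ in $[1/2,2]$. Give each node a \emph{slope} $\sigma(v)\in\mathcal S$ and a \emph{count} $b(v)$. At the root these are $1$ and $0$. If $v$ has children $u_0,\dots,u_{P-1}$, say that $\sigma$ \emph{fits} $v$ when
\[
|\pi(u_t)-\pi(u_0)-\sigma t|\le9\qquad\text{for all }t\in\{0,\dots,P-1\}.
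\]
If $\sigma(v)$ fits $v$, the children inherit its slope and count. Otherwise $v$ is a \emph{reset}. Its children then get count $b(v)+1$. They get slope $(\pi(u_{P-1})-\pi(u_0))/(P-1)$ if this belongs to $\mathcal S$, and slope $1$ otherwise.

Put $b_0=\lceil7P^4/\kappa\rceil$. The \emph{virtual word} $z$ has $z_u=z'_u$ when $b(u)\le b_0$, and a fixed default symbol elsewhere. It depends only on $y$ and the samples.

\begin{lemma}\label{lem:virtual}
Under $\mathcal A$, we have $\dist(z,C_0(x))\le501\kappa$.
\end{lemma}

\begin{proof}
For a node $v$ of height $j$, let $\alpha(v)=|I_v|/\ell_j$. This is the average of $\alpha$ over the children of $v$. Follow a uniformly random path from the root. Let $X_0,\dots,X_h$ be the values of $\alpha$ along it, frozen at the first damaged node. This is a martingale with $0\le X_j\le1.01P$ and $X_0\le1.01$. Therefore
\begin{equation}\label{eq:energy}
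\sum_j\E(X_{j+1}-X_j)^2\le\E X_h^2\le2P.
\end{equation}

Call a sound internal node $v$ \emph{regular} if every child $u$ is undamaged and satisfies $|\alpha(u)-\alpha(v)|\le1/P$. Call the other sound internal nodes \emph{irregular}.

At a sound node with a damaged child, the path enters its first damaged node with probability at least $1/P$. So it meets at most $P$ such nodes in expectation. At a sound node where some child deviates by more than $1/P$, the next increment has conditional second moment at least $P^{-3}$. By \eqref{eq:energy}, the path meets at most $2P^4$ such nodes in expectation. The expected number of irregular nodes on the path is thus at most $3P^4$.

Let $v$ be regular, and measure lengths in cells of its children's height. The left endpoints of $I_{u_t}$ and $I_{u_0}$ differ by $t\alpha(v)$, up to an error of $1$. By Lemma~\ref{lem:locate}, $\pi(u_t)$ minus the left endpoint of $I_{u_t}$ lies between $-1$ and $1.01$. Hence
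\[
|\pi(u_t)-\pi(u_0)-t\alpha(v)|\le4.
\]
If $v$ is a reset, the slope it computes is within $4/(P-1)$ of $\alpha(v)$, and so lies in $\mathcal S$. This slope fits every regular node $v'$ with $|\alpha(v')-\alpha(v)|\le1/P$, since the total error there is at most $4+4+1$.

It follows that $X$ changes by more than $1/P$ between two consecutive resets on the path whenever both are regular. The successive sound resets occur at stopping times, which we set to $h$ once there are no more. Martingale increments between these times are orthogonal. By \eqref{eq:energy}, the expected number of consecutive regular pairs is at most $2P^3$. Each irregular reset lies in at most two consecutive pairs. The expected number of sound resets is therefore at most
\[
1+6P^4+2P^3\le7P^4.
\]
By Markov's inequality, at most a $\kappa$ fraction of leaves are sound and have count above $b_0$. Add the unsound leaves and apply Lemma~\ref{lem:locate}.
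\end{proof}

\subsection{Choosing the queries in advance}

\begin{proof}[Proof of Theorem~\ref{thm:compiler}]
Unfold the plan for index $i$ into a tree of occurrences of subplans. For each bundle in this tree, draw an independent uniform $\xi\in[0,P)$. We simulate the shift-oblivious decoder on $z$, choosing its shifts as follows.

Suppose that a bundle is run at a node $v$ with children $u_0,\dots,u_{P-1}$. If $b(v)\le b_0$ and $\sigma=\sigma(v)$ fits $v$, use the shift
\[
t=\big\lfloor\xi-\pi(u_0)/\sigma\big\rfloor\bmod P.
\]
Otherwise use $t=\lfloor\xi\rfloor$. In both cases $t$ is uniform, conditioned on the samples and on all earlier shifts. So, for fixed samples, this is a correctly distributed run on the fixed word $z$. By Lemma~\ref{lem:virtual}, its overall error probability is at most
\[
0.01+202\cdot501\kappa+0.01<1/6.
\]

It remains to find a set of queries, independent of $y$, that supports the simulation. Suppose that $\sigma$ fits $v$, and consider an offset $o$ in the bundle. It leads to the child $u_{t'}$ with
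\[
t'=\xi-\pi(u_0)/\sigma+o+P\iota-\vartheta
\]
for some $\iota\in\Z$ and $\vartheta\in[0,1)$. By the definition of fit, $\pi(u_{t'})$ is within $11$ of the progression
\begin{equation}\label{eq:prog}
\sigma(\xi+o+P\Z).
\end{equation}
The unknown value $\pi(u_0)$ has cancelled. The progression has spacing at least $P/2$, so at most $400$ of the $5P$ candidates lie within $11$ of it.

We now assign to each occurrence a set of \emph{states}, each a triple consisting of a cell, a slope and a count. The root has the single state $(0,1,0)$. From a state $(c,\sigma,b)$, the occurrence reached through offset $o$ in a bundle with random number $\xi$ receives the following states:
\begin{itemize}
\item $(c',\sigma,b)$, for every candidate $c'$ of $c$ within $11$ of \eqref{eq:prog};
\item if $b<b_0$, also $(c',\sigma',b+1)$, for every candidate $c'$ of $c$ and every $\sigma'\in\mathcal S$.
\end{itemize}
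There are at most $400$ states of the first kind and $10P^2$ of the second. Each occurrence thus has at most
\[
\sum_{a\le b_0}\binom ha400^h(10P^2)^a\le800^h(10P^2)^{b_0}
\]
states. These sets depend only on the plan and the numbers $\xi$. By induction, whenever an occurrence is run at a node $v$ with $b(v)\le b_0$, its set contains $(\pi(v),\sigma(v),b(v))$.

For every state of every occurrence of positive height, the decoder probes all samples in the $5P$ candidates of that state. These queries are chosen without looking at $y$.

The answers suffice for the simulation. At a visited node of count at most $b_0$, they determine the cells, slopes and counts of all children. They also determine the shifts, and the virtual symbols if the children are leaves. Below a node of larger count, all virtual symbols are the default and the shifts are $\lfloor\xi\rfloor$, so no queries are needed.

There are at most $hQ$ occurrences of positive height. Hence
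\[
q\le hQ\cdot800^h(10P^2)^{b_0}\cdot5P\cdot S\cdot s.
\]
Since $S,s=O(\ell)$ and $b_0=O(P^4)$, this is the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Apply Theorem~\ref{thm:compiler} to the code of Theorem~\ref{thm:hamming}. We have $h=\Theta(\log n/\log\log n)$ and $P\le(\log n)^{1/10}$. Therefore
\[
\ell\le2^{O(h)}=n^{O(1/\log\log n)}\qquad\text{and}\qquad P^{O(P^4)}\le2^{O(\sqrt{\log n})}\le2^{O(h)}.
\]
It follows that
\[
m=\ell P^h\le n^{1+O(1/w)}
\qquad\text{and}\qquad
q\le(\log\log n)^{O(w^2h)}=n^{O(w^2\log\log\log n/\log\log n)}.
\]
The decoder is non-adaptive, and succeeds with probability at least $5/6$ on every word within edit distance $2\delta m$ of the codeword. \qed

\begin{thebibliography}{99}

\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS 2010.

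\bibitem{BFLS} L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.

\bibitem{BB} A. Block and J. Blocki. Private and resource-bounded locally decodable codes for insertions and deletions. ISIT 2021.

\bibitem{BBC} A. Block, J. Blocki, K. Cheng, E. Grigorescu, X. Li, Y. Zheng and M. Zhu. On relaxed locally decodable codes for Hamming and insertion-deletion errors. CCC 2023.

\bibitem{BBGKZ} A. Block, J. Blocki, E. Grigorescu, S. Kulkarni and M. Zhu. Locally decodable/correctable codes for insertions and deletions. FSTTCS 2020.

\bibitem{BCGLZZ} J. Blocki, K. Cheng, E. Grigorescu, X. Li, Y. Zheng and M. Zhu. Exponential lower bounds for locally decodable and correctable codes for insertions and deletions. FOCS 2021; arXiv:2111.01060.

\bibitem{BZ} J. Blocki and J. Zhang. Amortized locally decodable codes for insertions and deletions. ITC 2025.

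\bibitem{CLZ} K. Cheng, X. Li and Y. Zheng. Locally decodable codes with randomized encoding. arXiv:2001.03692.

\bibitem{CDF} W. Czerwi\'nski, L. Daviaud, N. Fijalkow, M. Jurdzi\'nski, R. Lazi\'c and P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA 2019.

\bibitem{Dor} J. Dorronsoro. A characterization of potential spaces. Proc.\ Amer.\ Math.\ Soc.\ 95, 1985.

\bibitem{For} G. D. Forney. Generalized minimum distance decoding. IEEE Trans.\ Inform.\ Theory 12, 1966.

\bibitem{Gupta} M. Gupta. Constant query local decoding against deletions is impossible. STOC 2024; arXiv:2311.08399.

\bibitem{GRR} T. Gur, G. Ramnarayan and R. Rothblum. Relaxed locally correctable codes. ITCS 2018.

\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

\bibitem{KMRS} S. Kopparty, O. Meir, N. Ron-Zewi and S. Saraf. High-rate locally correctable and locally testable codes with sub-polynomial query complexity. J.\ ACM 64, 2017.

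\bibitem{OPC} R. Ostrovsky and A. Paskin-Cherniavsky. Locally decodable codes for edit distance. ICITS 2015.

\bibitem{SZ} L. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. IEEE Trans.\ Inform.\ Theory 45, 1999.

\end{thebibliography}
\end{document}
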